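\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Definition}{Definition}
\DeclareMathOperator{\sub}{sub}
\DeclareMathOperator{\inj}{inj}
\DeclareMathOperator{\ind}{ind}
\newcommand{\one}{\mathbf{1}}
\newcommand{\II}{\mathbb{I}}

\title{Non-backtracking formulas count cycles\\ up to length fourteen}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine which subgraph counts are given by a fixed formula in the non-backtracking matrix of a graph. Formulas may use edge reversal, the all-ones matrix, linear combinations, transposes, and matrix and entry-wise products, but no Kronecker product. Such a formula counts $k$-cycles if and only if $k\le14$, paths with $k$ edges if and only if $k\le12$, and matchings with $k$ edges if and only if $k\le11$. Up to these thresholds, the counts at all $m$ edges are obtained in time $O(m^\omega)$, with $\omega$ a matrix multiplication exponent. Beyond them, there are pairs of graphs with different counts that no formula separates. The main tool is that a graph traced by a closed walk of length at most 14 becomes series-parallel after contracting a suitable matching.
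\end{abstract}

\section{Introduction}
Short cycles in a graph can be counted by closed formulas in its adjacency matrix. This method works up to length 7 and fails from length 8 on; see~\cite{HM,AYZ,Furer,AFKV,Geerts}. Maugis, Olhede and Wolfe~\cite{MOW} showed that Kronecker products remove every such limit, at the price of much larger matrices. To keep the matrices small, they turned to formulas without Kronecker products in the non-backtracking matrix $B$, which has only $2m$ rows when the graph has $m$ edges. They gave such formulas for edge-rooted subgraphs of order at most 6, and for cycles of length at most 9.

Here we ask how far formulas in $B$ can go. We first give a criterion, whose terms are defined in Section~\ref{defs}:

\begin{Theorem}\label{thm1}
Let $F$ be a pattern, that is, a nonempty graph without isolated vertices. A fixed Kronecker-free formula in $B$ counts the copies of $F$ in all graphs if and only if every quotient of $F$ has a series-parallel wiring. In that case the number of copies at each edge is also given by a formula, and can be computed for all edges in time $O(m^\omega)$.
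\end{Theorem}

We then find the exact thresholds:

\begin{Theorem}\label{thm2}
Kronecker-free formulas in $B$ count $k$-cycles exactly when $k\le14$, paths with $k$ edges exactly when $k\le12$, matchings with $k$ edges exactly when $k\le11$, and the induced copies of a pattern exactly when it has at most 6 vertices. They count the copies of every pattern with at most 11 edges. In each negative case, there are two graphs with different counts on which every formula has the same sum of entries.
\end{Theorem}

Thus the order 6 of~\cite{MOW} is optimal, while the length 9 can be raised to twice the limit for the adjacency matrix. The table compares the largest sizes that the two matrices can count. Its first row is from~\cite{Furer,AFKV,LB}, and is stated there for the two-dimensional Weisfeiler--Leman test, which separates the same graphs as adjacency formulas do~\cite{Geerts}.

\begin{center}
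\begin{tabular}{lcccc}
 & cycles & paths & matchings & induced patterns\\
 & (edges) & (edges) & (edges) & (vertices)\\\hline
adjacency matrix & 7 & 6 & 5 & 3\\
non-backtracking matrix & 14 & 12 & 11 & 6
\end{tabular}
\end{center}

Throughout, $\omega$ is any number such that $N\times N$ matrices can be multiplied in $O(N^\omega)$ operations; one may take $\omega=2.372$~\cite{VXXZ}. The closest earlier bounds in terms of $m$ are those of Komarath, Kumar, Mishra and Sethia~\cite{KKMS}. They count cycles of length at most 9, and paths with at most 9 edges, in time $\tilde O(m^2)$. They also count cycles of length at most 11 in time $\tilde O(m^3)$ and constant space. For cycles of length 10 to 14, and paths with 10 to 12 edges, we know of no earlier subcubic bound in $m$ that holds for all graphs. Faster algorithms exist for some of our patterns when the degeneracy is bounded~\cite{PS}.

Matrices indexed by edges also appear in recent work on Weisfeiler--Leman tests. Yang~\cite{Yang} shows that the two-dimensional test on the line graph counts 4-cliques, and Kunisky and Sawczuk~\cite{KS} find the dimension needed to simulate that test on the original graph. We have not found the thresholds above there or elsewhere.

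\section{Formulas and wirings}\label{defs}
We define the formulas under study, and then the decompositions that describe them. Graphs are finite and simple unless they are called multigraphs.

An \emph{arc} of a graph $G$ is an ordered pair $e=(e_1,e_2)$ of adjacent vertices. The non-backtracking, reversal and all-ones matrices are indexed by arcs:
\[
B_{eh}=\II\{e_2=h_1,\ e_1\ne h_2\},\qquad
R_{eh}=\II\{e_2=h_1,\ e_1=h_2\},\qquad J_{eh}=1 .
\]

\begin{Definition}[Formula]
A formula is an expression built from $B$, $R$ and $J$ by real linear combinations, transposes, matrix products $fg$ and entry-wise products $f\cdot g$. Its value on $G$ is the matrix $f(G)$, and $\Sigma f(G)$ is the sum of the entries of this matrix.
\end{Definition}

The row and column reversals of~\cite{MOW} are products with $R$, and their entry-wise binomial coefficients and diagonals are also available. The identity $I=RR$ is a formula. So are the four matrices $D^{ij}_{eh}=\II\{e_i=h_j\}$, since
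\[
D^{21}=B+R,\quad D^{11}=RD^{21},\quad D^{22}=D^{21}R,\quad D^{12}=RD^{21}R .
\]

We write $\sub(F,G)$ for the number of subgraphs of $G$ isomorphic to $F$. For an arc $r$ of $F$, the \emph{edge-rooted count} $\kappa([F,r],G)$ is the connection matrix that~\cite{MOW} denotes by $\kappa([F,r,\emptyset],G)$. It is a vector indexed by arcs, and its entry at $e$ is the number of copies of $F$ in which $e$ can play the role of $r$.

\begin{Definition}[Countable and undetermined parameters]
A graph parameter is countable if it equals $\Sigma f$ on all graphs, for one formula $f$. Two graphs $G,G'$ are equivalent if $\Sigma f(G)=\Sigma f(G')$ for every formula $f$. A parameter is undetermined if it takes different values on some two equivalent graphs.
\end{Definition}

An undetermined parameter is not countable, and it stays out of reach when the model is enlarged in natural ways. Applying arbitrary functions to the entries does not help, because on two given graphs any such function agrees with a polynomial. Eigenvalues do not help either, because the trace of $f^j$ is $\Sigma(I\cdot f^j)$.

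A \emph{quotient} of $F$ is a graph $F/\pi$ obtained by merging the classes of a partition $\pi$ of $V(F)$ into independent sets, and keeping one edge from each parallel family. A graph is \emph{series-parallel} if it has no $K_4$ minor.

\begin{Definition}[Wiring]
A wiring of a pattern $H$ is a graph $T$ with a surjective labeling $\lambda:V(T)\to E(H)$ such that, for each vertex $v$ of $H$, the nodes $t$ with $v\in\lambda(t)$ induce a connected subgraph of $T$. We call $H$ wirable if it has a wiring in which $T$ is series-parallel.
\end{Definition}

For example, the line graph of $H$ is always a wiring, though it is seldom series-parallel. Wirings are decompositions along a graph in the sense of Diestel and K\"uhn~\cite{DK}, with single edges as parts. They are also related to the matched tree decompositions of~\cite{KKMS}, which cover each bag by edges but are not designed for matrix products.

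\section{Main Results}
We state both theorems in full and outline the proofs, which are completed in the Appendix.

\paragraph{Theorem~\ref{thm1}*}
\emph{For a pattern $F$ and any arc $r$ of $F$, the following are equivalent:}
\begin{itemize}\itemsep0em
\item[(a)] \emph{$\sub(F,\cdot)$ is countable;}
\item[(b)] \emph{some formula $f$ satisfies $\kappa([F,r],G)=f(G)\one$ for all $G$;}
\item[(c)] \emph{every quotient of $F$ is wirable.}
\end{itemize}
\emph{When they hold, $\kappa([F,r],G)$ can be computed in time $O(m^\omega)$ for fixed $F$.}
\medskip

The proof passes to homomorphism counts, following Curticapean, Dell and Marx~\cite{CDM}. It then uses the known correspondence of matrix and entry-wise products with series and parallel composition~\cite{LS}, applied to arcs in place of vertices; a similar expansion for line graphs appears in~\cite{KS}. Let $\hom([H,r],G)$ be the vector whose entry at $e$ counts the homomorphisms $H\to G$ that send $r$ to $e$.

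\begin{Proposition}\label{wire}
\leavevmode
\begin{enumerate}\itemsep0em
\item For each wirable pattern $H$ and each arc $r$ of $H$, some formula $f$ with integer coefficients satisfies $\hom([H,r],G)=f(G)\one$ for all $G$.
\item Every countable parameter is a finite linear combination of the functions $\hom(H,\cdot)$, with $H$ ranging over wirable patterns.
\end{enumerate}
\end{Proposition}

To obtain explicit thresholds we must decide wirability for all quotients of a pattern at once. Say that a walk \emph{traces} a pattern if it uses each of its edges at least once.

\paragraph{Theorem~\ref{thm2}*}
\emph{A pattern $F$ satisfies (a)--(c) in each of the following cases:}
\begin{itemize}\itemsep0em
\item[(i)] \emph{$F$ is traced by a closed walk of length at most 14;}
\item[(ii)] \emph{$F$ has at most 11 edges;}
\item[(iii)] \emph{$F$ has at most 6 vertices;}
\item[(iv)] \emph{$F$ is a path with at most 12 edges.}
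\end{itemize}
\emph{In case (iii), the number of induced copies of $F$ is also countable. On the other hand, $\sub(F,\cdot)$ is undetermined if $F$ is a cycle with at least 15 edges, a path with at least 13 edges, or a matching with at least 12 edges. The number of induced copies is undetermined for every pattern with at least 7 vertices.}
\medskip

Case (iii) is the order-6 statement of~\cite{MOW}. Our proof includes the patterns that have no perfect matching through the root, which the three-block formula given there does not directly cover.

For the positive half, call a graph $H$ \emph{foldable} if it has a matching $M$, possibly empty, such that the contraction $H/M$ is series-parallel.

\begin{Proposition}\label{fold}
Every foldable pattern is wirable. Every pattern that satisfies (i), (ii) or (iii) is foldable.
\end{Proposition}

The proof needs no enumeration of quotients. A $K_4$ minor requires four vertices of degree at least 3 to survive the contraction. The Gallai--Edmonds theorem shows that, with a suitable matching, each survivor accounts for at least $7/2$ steps of the closed walk. Hence walks of length below 14 always give foldable graphs, and at length 14 only two extremal cases need to be examined.

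For the negative half, we look for vertices that two edges cannot disconnect and three edges cannot cover.

\begin{Proposition}\label{obst}
Let $H$ be a connected graph with a set $Z$ of at least seven vertices such that $Z\setminus(a\cup b)$ induces a connected graph for all edges $a,b$ of $H$. Let $\phi=\sum_X c_X\hom(X,\cdot)$ be a finite linear combination over pairwise non-isomorphic graphs, with $c_H\ne0$. Then $\phi$ is undetermined.
\end{Proposition}

One example shows both sides of the threshold. Take $K_{3,4}$ with parts $\{x_1,x_2,x_3\}$ and $\{y_1,y_2,y_3,y_4\}$, and add the edges $y_1y_2$ and $y_3y_4$. The resulting graph $H_{14}$ is 4-regular with 14 edges, so it is a quotient of the 14-cycle. Contracting the two added edges leaves $K_{2,3}$, so it is foldable. To write its formula, put $A^{ij}=D^{i1}D^{2j}$, so that $A^{ij}_{eh}$ indicates whether $e_i$ is adjacent to $h_j$. The entry at $e,e'$ of
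\[
N=(A^{11}\cdot A^{21})(D^{21}\cdot A^{12})
\]
counts the vertices adjacent to all of $e_1,e_2,e'_1,e'_2$. Therefore
\[
\hom(H_{14},\cdot)=\Sigma(N\cdot N\cdot N).
\]
Now subdivide the edge $y_3y_4$ once. The new graph is a quotient of the 15-cycle. In it, two edges can cover neither all the $x_i$ nor all the $y_j$, so Proposition~\ref{obst} applies and 15-cycles cannot be counted.

\section{Conclusion}
Moving from the adjacency matrix to the non-backtracking matrix doubles the length of the cycles that matrix formulas can count, from 7 to 14. The gain comes from storing two adjacent vertices in one matrix index, which amounts to contracting a matching in the pattern. The barrier at 15 comes from $K_{3,4}$.

The barrier also applies to line graphs. The formula $\sum_{i,j}D^{ij}-2I-2R$ is the adjacency matrix of the line graph $L(G)$ with each vertex duplicated. By Lemma~\ref{elim} below, $\hom(T,L(G))$ is therefore countable for each series-parallel $T$. These counts characterize the two-dimensional Weisfeiler--Leman test~\cite{Dvorak}. So that test, run on $L(G)$, does not determine the number of $k$-cycles of $G$ for any $k\ge15$.

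Our negative results concern formulas, and are not lower bounds on running time. Also, Theorem~\ref{thm1} classifies the counts given by one fixed formula. We prove the stronger property of being undetermined only when Proposition~\ref{obst} applies, and leave open whether every subgraph count that is not countable is undetermined. It would also be interesting to find the cycle threshold for matrices indexed by non-backtracking walks with $s$ vertices. It is 7 for $s=1$, and we now know that it is 14 for $s=2$.

\section{Appendix}
We write $\inj(F,G)$ for the number of injective homomorphisms, and $\inj([F,r],G)$ for its rooted version. We use the following standard facts.
\begin{itemize}
\item[--] \emph{Series-parallel graphs}~\cite{Diestel}. A graph has a $K_4$ minor if and only if it contains a subdivision of $K_4$. The four branch vertices of such a subdivision have degree at least 3, and no cut with at most two edges separates two of them. A series-parallel graph with at least two vertices has at least two vertices of degree at most 2. Adding a vertex joined to one vertex, or to both ends of an edge, keeps a graph series-parallel. Two-terminal networks built from single edges by series and parallel composition have no $K_4$ minor.

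\item[--] \emph{Homomorphism counts}~\cite[Chapter 5]{Lovasz}. The functions $\hom(X,\cdot)$ of non-isomorphic graphs $X$ are linearly independent. For the categorical product, $\hom(X,G\times Y)=\hom(X,G)\hom(X,Y)$. M\"obius inversion gives
\begin{equation}\label{mob}
\inj(F,G)=\sum_\pi\mu(\pi)\hom(F/\pi,G),\qquad
\mu(\pi)=\prod_{P\in\pi}(-1)^{|P|-1}(|P|-1)!,
\end{equation}
where $\pi$ ranges over the partitions of $V(F)$ into independent sets. The same identity holds for rooted counts. The sign of $\mu(\pi)$ depends only on the order of $F/\pi$. Hence, as observed in~\cite{CDM}, every quotient of $F$ keeps a nonzero coefficient after isomorphic terms are collected.

\item[--] \emph{The Gallai--Edmonds theorem}~\cite[Theorem 2.2.3]{Diestel}. A graph is \emph{factor-critical} if deleting any one vertex leaves a graph with a perfect matching; a single vertex is an example. Every graph $\Gamma$ has a vertex set $S$ such that all components of $\Gamma-S$ are factor-critical, and some matching joins the vertices of $S$ to pairwise distinct components of $\Gamma-S$.
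\end{itemize}

\subsection{Proof of Theorem~\ref{thm1}}
We begin by evaluating series-parallel networks of formulas.

\begin{Lemma}\label{elim}
Let $T$ be a series-parallel graph with a node $t_0$, and let each edge $tt'$ carry formulas $f_{tt'}=f_{t't}^\top$. Then some formula $f$ satisfies, for every graph $G$ and every arc $e$ of $G$,
\[
(f(G)\one)_e=\sum_{x:\,x_{t_0}=e}\ \prod_{tt'\in E(T)}f_{tt'}(G)_{x_tx_{t'}},
\]
where $x$ ranges over the maps from $V(T)$ to the arcs of $G$. If the $f_{tt'}$ have integer coefficients, then so does $f$.
\end{Lemma}

\begin{proof}
Give each node $t$ a diagonal formula $d_t$, initially $I$, and include the factor $(d_t)_{x_tx_t}$ in the product. While $T$ has at least two nodes, choose a node $t\ne t_0$ of degree at most 2. Delete it and sum over $x_t$ as follows.
\begin{itemize}\itemsep0em
\item[--] If $t$ has neighbors $t',t''$, replace $f_{t't''}$ by $f_{t't''}\cdot(f_{t't}d_tf_{tt''})$. If the edge $t't''$ is absent, first add it with the formula $J$.
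\item[--] If $t$ has one neighbor $t'$, replace $d_{t'}$ by $d_{t'}\cdot(f_{t't}d_tJ)$.
\item[--] If $t$ is isolated, replace $d_{t_0}$ by $d_{t_0}\cdot(Jd_tJ)$.
\end{itemize}
Each step preserves the sum and replaces $T$ by a minor. When only $t_0$ remains, take $f=d_{t_0}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{wire}]
1. Take a series-parallel wiring $(T,\lambda)$ of $H$. Orient each label as an arc $(\lambda_1(t),\lambda_2(t))$, so that some node $t_0$ carries $r$. For an edge $tt'$ of $T$, let $f_{tt'}$ be the entry-wise product of the $D^{ij}$ over all $i,j$ with $\lambda_i(t)=\lambda_j(t')$. An empty product is $J$.

The product in Lemma~\ref{elim} is 0 or 1. Suppose it is 1 for a map $x$, and set $\psi(\lambda_i(t))=(x_t)_i$. This defines $\psi$ consistently on $V(H)$, because the nodes whose labels contain a given vertex induce a connected graph. Every edge of $H$ is a label, so $\psi$ is a homomorphism. Conversely, each homomorphism $\psi$ comes from exactly one such $x$, namely $x_t=(\psi(\lambda_1(t)),\psi(\lambda_2(t)))$. Lemma~\ref{elim} now gives the formula.

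2. We have $R=D^{12}\cdot D^{21}$, $B=D^{21}-R$ and $(D^{ij})^\top=D^{ji}$. So every formula is a linear combination of \emph{monomials}, which are built from the $D^{ij}$ and $J$ by the two products. A monomial $f$ is described by a two-terminal network $T$ whose directed edges carry these five matrices: matrix products are series compositions, and entry-wise products are parallel compositions. Then $\Sigma f(G)$ counts the maps $x$ from $V(T)$ to the arcs of $G$ such that $(x_t)_i=(x_{t'})_j$ whenever an edge from $t$ to $t'$ carries $D^{ij}$.

Take an edge with ends $(t,1),(t,2)$ for each node $t$, all these edges being disjoint. Identify $(t,i)$ with $(t',j)$ whenever an edge of $T$ from $t$ to $t'$ carries $D^{ij}$. If this creates a loop, then $\Sigma f=0$. Otherwise, merging parallel edges gives a pattern $H$ with $\Sigma f=\hom(H,\cdot)$. Label $t$ by the image of its edge. All identifications were made along edges of $T$, so the underlying simple graph of $T$ is a series-parallel wiring of $H$.
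\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm1}]
The quantities $\sub(F,G)$ and $\kappa([F,r],G)$ are positive rational multiples of $\inj(F,G)$ and $\inj([F,r],G)$, with factors that do not depend on $G$.

If (c) holds, the rooted form of~\eqref{mob} and Proposition~\ref{wire}.1 give (b), with rational coefficients. Summing over all arcs shows that (b) implies (a). If (a) holds, then by Proposition~\ref{wire}.2 the function $\inj(F,\cdot)$ is a combination of homomorphism counts of wirable patterns. Every quotient of $F$ has a nonzero coefficient in~\eqref{mob}, so linear independence gives (c).

Finally, evaluating a fixed rational formula takes a bounded number of operations on $2m\times2m$ matrices whose entries have $O(\log m)$ bits. This takes time $O(m^\omega)$ on a word RAM.
\end{proof}

\subsection{Proof of Theorem~\ref{thm2}}
We prove Propositions~\ref{fold} and~\ref{obst}, and then deduce the theorem. We will use that a graph is series-parallel if two of its vertices meet all its edges. Indeed, two of the four branch sets of a $K_4$ minor would avoid these vertices, and so could not be adjacent.

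\begin{Lemma}\label{seven}
Let $H$ be a graph on seven vertices that is not foldable.
\begin{enumerate}\itemsep0em
\item Deleting the ends of any two disjoint edges leaves a connected graph.
\item If $H$ is factor-critical, then it has minimum degree at least 4 or contains $K_{3,4}$ as a subgraph.
\end{enumerate}
\end{Lemma}

\begin{proof}
1. Otherwise the three remaining vertices span at most one edge. Contract the two given edges, and this third edge if it exists. The two vertices that come from the given edges then meet all edges, so $H$ is foldable.

2. Let $v$ be any vertex, and take a perfect matching of $H-v$. Applying part 1 to two of its edges shows that $v$ has a neighbor in the third. So $v$ has a neighbor in each of the three edges, and the minimum degree is at least 3.

Suppose that $v$ has degree 3. Write the matching as $x_1y_1,x_2y_2,x_3y_3$, where $x_1,x_2,x_3$ are the neighbors of $v$. If $x_1x_2$ were an edge, deleting $x_1x_2$ and $x_3y_3$ would isolate $v$. By symmetry, we conclude that \emph{the neighbors of any vertex of degree 3 are pairwise non-adjacent}. In particular, each $x_i$ is adjacent to at least two of the $y_j$.

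Suppose that some $x_iy_j$ is not an edge, say $x_1y_3$. Then the neighbors of $x_1$ are exactly $v,y_1,y_2$, so $y_1y_2$ is not an edge. The set $\{v,x_1,y_3\}$ induces a disconnected graph, so by part 1 the set $\{x_2,x_3,y_1,y_2\}$ has no perfect matching. Since $x_2y_2$ is an edge, $x_3y_1$ is not. Hence $x_3y_2$ is an edge, and so $x_2y_1$ is not. Now $y_1$ is adjacent to none of $v,y_2,x_2,x_3$, and has degree at most 2. This is a contradiction.

Thus all the $x_iy_j$ are edges, and $H$ contains $K_{3,4}$ with parts $\{x_1,x_2,x_3\}$ and $\{v,y_1,y_2,y_3\}$.
\end{proof}

\begin{Lemma}\label{ge}
Let $H$ be a graph that is not foldable, and let $W$ be a vertex set that contains all vertices of degree at least 3. Then $W$ has a partition into sets $S,C_1,\dots,C_p$, with $S$ possibly empty, such that:
\begin{itemize}\itemsep0em
\item[--] $|S|\le p$, and no edge of $H$ meets two of the $C_i$;
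\item[--] each $H[C_i]$ is factor-critical, say with $2c_i-1$ vertices;
\item[--] $c_1+\dots+c_p\ge4$.
\end{itemize}
\end{Lemma}

\begin{proof}
Apply the Gallai--Edmonds theorem to $H[W]$, and let the $C_i$ be the components of $H[W]-S$. The first two claims follow. Match $S$ into distinct components. In each $C_i$, add a perfect matching of all vertices but one, leaving out the partner of a vertex of $S$ if there is one. Contracting the resulting matching $M$ turns $W$ into $\sum c_i$ vertices, and all other vertices still have degree at most 2. Since $H/M$ contains a subdivision of $K_4$, we get $\sum c_i\ge4$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{fold}]
Let $H$ be a pattern such that $H/M$ is series-parallel. Label each node of $H/M$ by the one or two vertices that it represents. For each edge $uv\notin M$, add a node with label $uv$, joined to the nodes that represent $u$ and $v$. Those two nodes are adjacent, so the graph stays series-parallel. Every edge of $H$ is now a label, and the nodes whose labels contain a given vertex induce a connected graph. For each vertex $v$ missed by $M$, choose an edge $uv$, and contract the node labeled $v$ into the node labeled $uv$, keeping the label $uv$. These properties are preserved, and all labels are now edges. So $H$ is wirable.

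We turn to the three cases.

\medskip\noindent\emph{Case (i).} Suppose that $H$ is traced by a closed walk of length at most 14, and is not foldable. Let $\hat H$ be the multigraph with one edge for each step of the walk. It is connected and loopless, and all its degrees are even. Apply Lemma~\ref{ge} to $H$, with $W$ the set of vertices of degree at least 4 in $\hat H$. Let $\epsilon_i$ be the number of edges of $\hat H$ that meet $C_i$, and $o_i$ the number that have exactly one end in $C_i$. Then
\begin{equation}\label{count}
\sum_i\epsilon_i\le14,\qquad
\epsilon_i=\tfrac12\Big(o_i+\sum_{v\in C_i}\deg_{\hat H}v\Big)\ge4c_i-2+\tfrac12o_i .
\end{equation}

First suppose that no $C_i$ equals $V(H)$. Each $o_i$ is then positive and even. If $c_i=1$, then $\epsilon_i\ge4$. If $c_i\ge2$, then $\epsilon_i\ge4c_i-1$. In all cases $\epsilon_i\ge\frac72c_i$, with equality only if $c_i=2$ and $o_i=2$. Since
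\[
14\ge\sum_i\epsilon_i\ge\tfrac72\sum_ic_i\ge14,
\]
we have $p=2$, $|C_1|=|C_2|=3$ and $o_1=o_2=2$. As $H$ is not foldable, it contains a subdivision of $K_4$. The branch vertices lie in $W$, and are not separated by the cut around $C_1$ or the cut around $C_2$. So all four lie in one of $C_1$, $C_2$ and $S$. Each of these sets has at most three vertices, a contradiction.

Now suppose that $C_1=V(H)$. Then $p=1$ and $c_1\ge4$. By~\eqref{count}, $c_1=4$ and $\hat H$ is 4-regular on seven vertices. We claim that $\hat H$ is simple. This is clear if $H$ has minimum degree at least 4. Otherwise $H$ contains $K_{3,4}$, by Lemma~\ref{seven}.2. The two remaining edges of $\hat H$ must then form a perfect matching of the part of size four, which proves the claim.

So the complement of $H$ is 2-regular on seven vertices. If it is the cycle $0,1,\dots,6$, then deleting the ends of the edges $24$ and $35$ of $H$ isolates $0$. Otherwise it is the disjoint union of a triangle and a 4-cycle. The two diagonals of that 4-cycle are edges of $H$, and deleting their ends leaves three isolated vertices. Both possibilities contradict Lemma~\ref{seven}.1.

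\medskip\noindent\emph{Case (ii).} Suppose that $H$ has at most 11 edges and is not foldable. Apply Lemma~\ref{ge} with $W$ the set of vertices of degree at least 3, and order the components so that $c_1$ is largest. Define $\epsilon_i$ and $o_i$ as before, now in $H$. Then
\[
\sum_i\epsilon_i\le11,\qquad \epsilon_i\ge\tfrac12(6c_i-3+o_i).
\]
If $c_i=1$, then $\epsilon_i\ge3$. If $c_i=2$, then $C_i$ spans at most three edges and has degree sum at least 9, so $\epsilon_i\ge6$. Thus $c_1\le2$ would give $\sum\epsilon_i\ge3\sum c_i\ge12$. Hence $c_1\ge3$.

If $c_1=3$, then $\epsilon_1\ge8$, and there is another component. This forces $p=2$, $c_2=1$, $\epsilon_1=8$ and $o_1\le1$. Contract two disjoint edges of $H[C_1]$. Then $C_1$ becomes three vertices, joined to the rest of the graph by at most one edge. In the rest, the vertices of degree at least 3 lie in $S\cup C_2$, which has at most three elements. Neither side of the cut can hold four branch vertices, so $H$ is foldable, a contradiction.

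If $c_1\ge4$, then $c_1=4$, $o_1\le1$ and $\epsilon_1=11$. So $H$ consists of $H[C_1]$ and at most one pendant edge. The graph $H[C_1]$ is factor-critical on seven vertices. Having fewer than 12 edges, it neither has minimum degree at least 4 nor contains $K_{3,4}$. It is foldable by Lemma~\ref{seven}.2, and hence so is $H$, a contradiction.

\medskip\noindent\emph{Case (iii).} Let $M$ be a maximal matching of $H$. If $|M|=3$, then $H/M$ has three vertices. If $|M|\le2$, then the contracted vertices meet all edges of $H/M$. In both cases $H/M$ is series-parallel.
\end{proof}

The next proof uses the graphs of Cai, F\"urer and Immerman~\cite{CFI}, in the form given by Roberson~\cite{Roberson}. Its first step adapts the usual argument in which the twist is moved along a path to evade the pebbles~\cite{DR}. Its second step is from~\cite{Roberson}, and its third is the product argument of~\cite{CDM,Seppelt}. We include all three.

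\begin{proof}[Proof of Proposition~\ref{obst}]
Let $E_v$ be the set of edges of $H$ at $v$. For $\tau\in\mathbb F_2^{V(H)}$, let $G_\tau$ have as vertices the pairs $(v,z)$ with $z\in\mathbb F_2^{E_v}$ and $\sum_{a\in E_v}z_a=\tau_v$. Join $(u,z)$ to $(v,z')$ when $uv\in E(H)$ and $z_{uv}=z'_{uv}$, and say that the two corresponding arcs \emph{lie over} the edge $uv$. Write $G_0$ when $\tau=0$, and $G_w$ when $\tau$ is the indicator of a vertex $w$. If $w\notin a$, then $G_0$ and $G_w$ have the same arcs over $a$.

Let $P$ be a path of $H$ from $w$ to $w'$. Flipping all coordinates indexed by edges of $P$ is an isomorphism $\sigma_P:G_w\to G_{w'}$. It sends the arcs over each edge to arcs over the same edge, and it fixes every vertex $(v,z)$ with $v\notin P$. Note also that formulas commute with isomorphisms.

\medskip\noindent\emph{Step 1: $G_0$ and $G_w$ are equivalent.} We claim that for every formula $f$, all edges $a,b$ of $H$, all arcs $e,e'$ of $G_0$ over $a,b$ respectively, and every $w\in Z\setminus(a\cup b)$,
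\begin{equation}\label{same}
f(G_0)_{ee'}=f(G_w)_{ee'} .
\end{equation}
We use induction on $f$. The claim holds for $B$, $R$ and $J$, whose entries depend only on which ends of $e$ and $e'$ coincide. It is preserved by linear combinations, transposes and entry-wise products.

For a product $fg$, split the sum over the middle arc $h$ according to the edge $c$ over which it lies. Fix $c$. Since $|Z|\ge7$, there is a vertex $w'\in Z\setminus(a\cup b\cup c)$. By hypothesis, some path $P$ from $w$ to $w'$ avoids $a\cup b$. Then $\sigma_P$ fixes $e$ and $e'$, and so
\begin{align*}
\sum_{h\text{ over }c}f(G_w)_{eh}\,g(G_w)_{he'}
&=\sum_{h\text{ over }c}f(G_{w'})_{eh}\,g(G_{w'})_{he'}\\
&=\sum_{h\text{ over }c}f(G_0)_{eh}\,g(G_0)_{he'} .
\end{align*}
The second equality is the induction hypothesis at $w'$, for the pairs $a,c$ and $c,b$. Summing over $c$ proves~\eqref{same}.

Let $\Sigma_{ab}f$ be the sum of the entries of $f$ whose row lies over $a$ and whose column lies over $b$. Since $H$ is connected, the maps $\sigma_P$ show that $\Sigma_{ab}f(G_w)$ does not depend on $w$. Choosing $w\in Z\setminus(a\cup b)$, we see from~\eqref{same} that it equals $\Sigma_{ab}f(G_0)$. Summing over $a$ and $b$ gives $\Sigma f(G_w)=\Sigma f(G_0)$ for every vertex $w$. We now fix one such $w$.

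\medskip\noindent\emph{Step 2: $\hom(H,G_0)>\hom(H,G_w)$.} Each homomorphism $H\to G_\tau$ projects to a homomorphism $\psi:H\to H$. Those that project to a given $\psi$ are the solutions $(z^v)_{v\in V(H)}$, with $z^v\in\mathbb F_2^{E_{\psi(v)}}$, of the linear system
\[
\sum_{a\in E_{\psi(v)}}z^v_a=\tau_{\psi(v)}\quad(v\in V(H)),\qquad
z^u_{\psi(u)\psi(v)}=z^v_{\psi(u)\psi(v)}\quad(uv\in E(H)).
\]
For $\tau=0$ the system is homogeneous, so it has at least as many solutions as for any other $\tau$. When $\psi$ is the identity and $\tau$ is the indicator of $w$, adding all the equations gives $0=1$. The inequality is therefore strict.

\medskip\noindent\emph{Step 3: $\phi$ is undetermined.} By the two parts of Proposition~\ref{wire}, two graphs are equivalent if and only if they have the same homomorphism counts from all wirable patterns. By multiplicativity, $G_0\times Y$ and $G_w\times Y$ are thus equivalent for every graph $Y$. Moreover,
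\[
\phi(G_0\times Y)-\phi(G_w\times Y)=\sum_Xc_X\big(\hom(X,G_0)-\hom(X,G_w)\big)\hom(X,Y).
\]
The coefficient of $\hom(H,Y)$ is nonzero by Step 2. By linear independence, the right side is nonzero for some $Y$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm2}]
Properties (i), (ii) and (iii) pass to quotients. So in these cases Proposition~\ref{fold} gives condition (c), and Theorem~\ref{thm1} applies.

In case (iv), a quotient $H$ is traced by a walk of length at most 12. Add a new vertex adjacent to the first and last vertices of this walk. The resulting pattern $H'$ is traced by a closed walk of length at most 14, so $H'/M$ is series-parallel for some matching $M$. The graph $H/(M\cap E(H))$ is isomorphic to a subgraph of $H'/M$. Hence $H$ is foldable, and (c) holds again.

The number of induced copies of $F$ is a constant positive multiple of
\begin{equation}\label{induced}
\ind(F,\cdot)=\sum_{F'}(-1)^{|E(F')|-|E(F)|}\inj(F',\cdot),
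\end{equation}
where $F'$ ranges over the graphs on $V(F)$ that contain $F$. If $F$ has at most 6 vertices, every term is countable by case (iii).

For the negative statements, consider connected graphs $H$ that contain $K_{3,4}$, with parts $\{x_1,x_2,x_3\}$ and $\{y_1,y_2,y_3,y_4\}$, and that have no edge inside a part except possibly $y_1y_2$. Let $Z$ be these seven vertices. Two edges of $H$ cover at most two of the $x_i$ and at most three of the $y_j$. The rest of $Z$ therefore meets both parts, and induces a connected graph. By Proposition~\ref{obst} and~\eqref{mob}, $\sub(F,\cdot)$ is undetermined as soon as $F$ has such a quotient $H$. We construct one in each case.
\begin{itemize}
\item[--] \emph{The cycle with $k\ge15$ edges.} Add to $K_{3,4}$ the edge $y_1y_2$, and a path of length $k-13\ge2$ from $y_3$ to $y_4$ through new vertices. This graph has $k$ edges and all degrees even. An Euler tour exhibits it as a quotient of the cycle.
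\item[--] \emph{The path with $k\ge13$ edges.} Add to $K_{3,4}$ the edge $y_1y_2$, and a pendant path of length $k-13\ge0$ at $y_3$. This graph has $k$ edges and exactly two vertices of odd degree. An Euler trail exhibits it as a quotient of the path.
\item[--] \emph{The matching with $k\ge12$ edges.} Add to $K_{3,4}$ a pendant path of length $k-12\ge0$. Like every pattern with $k$ edges, this graph is a quotient of the matching.
\end{itemize}

Finally, let $F$ have $k\ge7$ vertices, and expand each term of~\eqref{induced} by~\eqref{mob}. The complete graph $K_k$ arises only from $F'=K_k$ and the partition into singletons, so its coefficient is $\pm1$. Proposition~\ref{obst}, with $H=K_k$ and $Z=V(H)$, shows that $\ind(F,\cdot)$ is undetermined.
\end{proof}

\end{document}
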